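# The Price of a Deterministic Head in PAC-Bayes Certificates with Symmetric and Localized Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes certificates charge for every trained parameter. It is nevertheless convenient to leave the last layer deterministic and outside the KL term, as Dong (2025) does when applying a localized bound to segmentation. We study how far such bounds extend to a trained deterministic head. Consider binary classification with $N$ examples and a prior that treats the $n$ units of the last hidden layer symmetrically. We prove that Catoni's bound, at inverse temperatures up to $2N$, holds for all linear heads at an additive cost of $O\big((\log N)^{3/2}\sqrt{\log(2n)/N}\big)$. No margin or norm condition is needed. Three constructions limit further improvement. First, a cost of order $\sqrt{\log n/N}$ is necessary for large widths up to $16^N$. Second, with $C\le\log N$ classes and large $N$, the cost can be of order $N^{-1/C}$. Third, if the localization normalizer is computed exactly at the trained head, one deterministic bias can make the bound report $O(1/N)$ when the true risk exceeds 10%.

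## 1 Introduction

A risk certificate is useful in a safety-critical system only if it accounts for everything learned from the training data. PAC-Bayes theory does this by comparing a posterior $\rho$ over the weights with a prior $\pi$. Under a continuous prior, a finite divergence $\mathrm{KL}(\rho\|\pi)$ requires noise in every trained weight. This includes the final linear layer, which experiments suggest is particularly sensitive to noise [1].

Dong [2] certifies deep networks using Catoni's localized prior [3], proportional to $\pi\exp(-\xi\lambda r)$, where $r$ is the training loss. The segmentation experiment of [2] (Section 4.2 and Appendix B.2) uses a stochastic body and a deterministic, task-specific head. The theorem in [2] covers this design when the head is independent of the sample. We ask what must be added when the head is trained.

Counting parameters suggests a cost polynomial in the width $n$, and margin arguments replace $n$ by an inverse squared margin [4]. For two classes and a symmetric prior, both are avoidable. We relabel the hidden units so that the head's weights are sorted, which does not increase the KL term. Under the prior the units arrive in random order, and sorted heads then behave like a class of dimension about $\log n$.

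In summary, we (i) extend Catoni's bound to trained binary heads under symmetric priors, with a cost that is optimal up to a factor $(\log N)^{3/2}$, (ii) prove a polynomially larger lower bound for three or more classes, and (iii) show that exact localization at the trained head is invalid, and repair it in the setting of (i).

## 2 PAC-Bayes Preliminaries and Notation

The sample $S$ consists of $N\ge2$ independent examples $z=(x,y)$ from a distribution $D$. A *body* with parameter $\theta$ computes features $\varphi(\theta,x)\in\mathbf R^n$. For labels $y=\pm1$, a *head* $w=(a,b)\in\mathbf R^n\times\mathbf R$ has loss
$$\mathbf 1\big[y(\langle a,\varphi(\theta,x)\rangle+b)\le0\big].$$
For $C$ classes, a head is an affine map to $C$ logits, and it errs unless the true class has the strictly largest logit. We write $R_w(\theta)$ and $r_w(\theta)$ for the population and empirical risks, and $\rho[\cdot]$ for expectation under $\rho$. Priors and posteriors are distributions on $\theta$ alone.

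A prior is **symmetric** if, for each permutation $\sigma$ of the coordinates, some $\pi$-preserving map $g_\sigma$ satisfies $\varphi(g_\sigma\theta,x)=\sigma\varphi(\theta,x)$ for all $\theta,x$. The Gaussian initialization in assumption (A1) of [2] is symmetric. So is any prior under which the last hidden units are i.i.d. given the earlier layers.

For $\lambda>0$, put $l=\lambda/N$ and
$$\Phi_l(p)=-l^{-1}\log\big(1-p(1-e^{-l})\big).$$
This function is convex, and $\max\{p-l/8,\,(1-l/2)p\}\le\Phi_l(p)\le p$. We study the inequality
$$\Phi_l(\rho[R_w])\le\rho[r_w]+\frac{\mathrm{KL}(\rho\|\pi)+\log(1/\epsilon)}{\lambda}+\Delta.\tag{1}$$
For a fixed head, Catoni [3] shows that (1) holds with $\Delta=0$ for all $\rho$, with probability at least $1-\epsilon$. The *price of the head* is the $\Delta$ needed for it to hold for all $\rho$ and $w$ together.

The localized bound (Eq. 9 of [2]) also concerns a fixed head. Let $\kappa=(e^l-1-l)/l^2$ and $0<\xi<1$. With probability at least $1-\epsilon$, for all $\rho$,
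$$\rho[R_w]\le\frac{\lambda\rho[r_w]+\mathrm{KL}(\rho\|\pi)+\log\pi[e^{-\xi\lambda r_w}]+(1+\xi)\log(2/\epsilon)}{(1-\xi)\lambda-(1+\xi)\kappa\lambda^2/N}.\tag{2}$$
We always assume that the denominator is positive, which forces $\lambda<2N$.

## 3 A PAC-Bayes Bound for Trained Deterministic Heads

The following theorem keeps all of Catoni's constants and adds one term. Its second part is a variant with explicit constants. Throughout, $H=2+\log n$.

**Theorem 3.1** (Binary Heads). *Suppose the labels are binary and $\pi$ is symmetric. Each statement below holds with probability at least $1-\epsilon$, simultaneously for all $\rho$ and $w$.*

*(i) For fixed $\lambda\in(0,2N]$ and an absolute constant $c$, inequality (1) holds with*
$$\Delta=\Delta_{N,n}:=c\,(\log N)^{3/2}\sqrt{H/N}.$$

*(ii) For fixed $\lambda>0$ and a fixed integer $k\ge2$,*
$$\Phi_l\Big(\tfrac{k-1}{k}\rho[R_w]+\tfrac1k\rho[r_w]\Big)\le\rho[r_w]+\frac{\mathrm{KL}(\rho\|\pi)+2\sqrt{kNH}+\log(1/\epsilon)}{\lambda}.$$

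*Proof sketch.* The heads whose weights have a given order form a convex cone, called a Weyl chamber. A chamber that shatters $j$ examples must meet a particular affine subspace of codimension $j$. At most a fraction $H^j/j!$ of the chambers do so. Sorted heads therefore realize at most $e^{2\sqrt{MH}}$ loss patterns on $M$ examples, on average over the prior. A shadow sample gives (ii). For (i) we use chaining, with Hölder weights that sum to one so that the KL term keeps its coefficient. Appendices A.1–A.3 give the full proof. $\square$

Symmetry is essential. A point-mass prior leaves ordinary halfspaces in $\mathbf R^n$, whose uniform deviation can be of order $\sqrt{n/N}$ for $n\le N$.

The theorem also covers any continuous nonincreasing $[0,1]$-valued function of the margin, such as clipped cross-entropy. Such a loss is a mixture of threshold losses. We append the random threshold to $\theta$, with the same law under $\rho$ and $\pi$, and the proof is unchanged.

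Localization remains available if the head is refitted inside the normalizer.

**Corollary 3.2** (Localization with a Refitted Head). *Suppose the labels are binary and $\pi$ is symmetric. In (2), replace $\log\pi[e^{-\xi\lambda r_w}]$ by*
$$\log\pi[e^{-\xi\lambda r_*}]+\lambda\Delta_{N,n},\qquad r_*(\theta)=\min_{w'}r_{w'}(\theta).$$
*With probability at least $1-\epsilon$, the resulting bound holds for all $\rho$ and $w$.*

## 4 Examples and Lower Bounds

We now show that the dependence on width, the restriction to two classes, and the change to the normalizer cannot be dropped. Complete proofs are in Appendices A.4–A.6.

### 4.1 Dependence on Width

**Theorem 4.1** (Binary Lower Bound). *Let $n\ge16$ and $L=\min\{N,\lfloor\log_{16}n\rfloor\}$. There are a binary problem, a prior with $n$ i.i.d. units, and a rule $w=w(S)$ such that, with probability at least $1-e^{-L/32}$,*
$$\pi[R_w]-\pi[r_w]\ge\tfrac1{20}\sqrt{L/N}.$$

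*Proof sketch.* The head follows the first active unit. Inputs that activate units at different rates consult different blocks of weights, so the head stores $L$ bits without any training of the body. $\square$

Here $\rho=\pi$, so the KL term vanishes. Take $\lambda=\sqrt N$ and $\epsilon<1-e^{-L/32}$. Any valid price in (1) then satisfies
$$\Delta\ge\frac{\sqrt L/20-1/8-\log(1/\epsilon)}{\sqrt N}.$$
For fixed $\epsilon$ and large $n\le16^N$, a price valid for all $\lambda\le 2N$ can therefore improve on $\Delta_{N,n}$ by at most a factor $O((\log N)^{3/2})$.

### 4.2 Dependence on the Number of Classes

**Theorem 4.2** (Multiclass Lower Bound). *Let $N$ be sufficiently large and $2\le C\le\log N$. There are a $C$-class problem of width $n\le N^{1-1/C}$, a symmetric prior, and a rule $(\rho,w)(S)$ such that, with probability at least $0.9$,*
$$\Phi_1(\rho[R_w])\ge\rho[r_w]+\frac{\mathrm{KL}(\rho\|\pi)}{N}+\frac{N^{-1/C}}{1000}.$$

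*Proof sketch.* The posterior pays $n\log n$ nats to put the units in a known order. Each row of the head then sets $C-1$ thresholds, each worth about $\log(N/(nC))$ nats. The trade is profitable until $nC$ is of order $N^{1-1/C}$. $\square$

The Bernoulli divergence satisfies $\mathrm{kl}(q\|p)\ge\Phi_1(p)-q$. The PAC-Bayes-kl bound therefore also needs $\Omega(N^{1-1/C})$ extra nats.

Among widths $n\le N^{1-1/C}$, the theorem is tight up to logarithms. Indeed, for a fixed body the loss class has VC dimension $O(nC\log C)$, so Lemma A.2 gives $\Delta=O(nC\log C\cdot\log N/N)$ at $\lambda=N$.

### 4.3 Localization at the Trained Head

**Theorem 4.3** (Failure with One Bias). *Let $N\ge1000$ and fix $\lambda,\xi$ as in (2). There is a binary problem with $n=1$ and $a=1$, together with a rule choosing $\rho$ and $b$, such that with probability at least $0.9$:*

- *the risk is $\rho[R_w]=1-e^{-0.45\,\xi\lambda/N}$;*
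- *the numerator of (2) is at most $\log5+(1+\xi)\log(2/\epsilon)$.*

*Proof sketch.* The learner selects an overfitted body, and then a bias under which every other body predicts a constant. The normalizer cancels the KL term. $\square$

For $\lambda=N/2$ and $\xi=1/2$, the denominator of (2) exceeds $N/40$. At fixed $\epsilon$ the reported bound is $O(1/N)$, while the risk exceeds $0.1$. Without localization, the same head costs only $\Delta_{N,1}$.

## 5 Related Work

The closest result is the partial derandomization of Biggs and Guedj [4], which certifies a deterministic linear head on a stochastic feature map. It allows any prior, but it needs bounded features, uses a margin loss, and pays order $\gamma^{-2}\log N$ nats at normalized margin $\gamma$. Recent derandomization results use smoothness instead [5]. Under a symmetric prior, Theorem 3.1 removes these requirements with only logarithmic dependence on width.

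Dziugaite and Roy [6] observed that averaging over permutations of hidden units can reduce the KL term, and Honavar et al. [7] decompose that term along such equivalences. We use the symmetry to pay for parameters that are absent from the KL term altogether.

The count of orderings in Lemma A.1 goes back to Cover [8] and to Good and Tideman [9]; see [10] for its formulation in terms of Weyl chambers. We combine it with Pajor's lemma [11]. The shadow sample is Catoni's [3], and Audibert and Bousquet [12] combined chaining with PAC-Bayes. Bounding a supremum of likelihoods by changing measure within cells follows Opper and Haussler [13].

## 6 Limitations and Broader Impacts

**Limitations.** A prior centered at one particular initialization of the last hidden layer is generally not symmetric. The constant in Theorem 3.1(i) is large, so part (ii) is the form to evaluate numerically. We do not know whether the factor $(\log N)^{3/2}$ is needed. For $C\ge3$, we do not know whether heads wider than $N^{1-1/C}$ cost more than Theorem 4.2 shows.

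Theorem 4.3 concerns the exact normalizer. The Monte Carlo correction in [2] limits the normalizer's contribution to $\frac12\log(2M)$ nats with $M$ prior draws, and so limits this failure as well.

**Broader Impacts.** The results identify conditions under which an uncharged last layer can make a certificate misleading. Our examples are worst cases and do not measure the risk of the networks trained in [2].

## 7 Conclusions

Under a symmetric prior, a trained binary head costs $\sqrt{\log n/N}$ up to logarithms in $N$, without any margin. With $C\le\log N$ classes it can cost $N^{-1/C}$. Exact localization at the trained head can fail by a constant, and refitting the head inside the normalizer restores validity in the binary symmetric case.

# A Proofs

All suprema are of jointly measurable functions over Borel sets of heads, so they are measurable after completion.

## A.1 Shattering by a Random Chamber

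For a permutation $\sigma$, let $O_\sigma=\{(a,b):a_{\sigma(1)}\le\dots\le a_{\sigma(n)}\}$.

**Lemma A.1.** *Let $f_1,\dots,f_j$ be affine functions on $\mathbf R^{n+1}$. The fraction of chambers $O_\sigma$ on which $(\mathbf 1[f_t\le0])_{t\le j}$ takes all $2^j$ values is at most $H^j/j!$.*

*Proof.* **Counting orderings.** Let $F(n,d)$ be the largest number of strict orderings that $n$ affine functions $u_1,\dots,u_n$ can take on an affine space of dimension $d$. Set $F(n,-1)=0$.

Fix a strict ordering of $u_1,\dots,u_{n-1}$, and let $U$ be the convex region where it holds. If $u_n$ takes $s$ different positions on $U$, then $u_n-u_i$ changes sign on $U$ for at least $s-1$ indices $i$. For each such $i$, the set $\{u_n=u_i\}$ has dimension $d-1$ and meets $U$. Each such set meets at most $F(n-1,d-1)$ regions. Summing over $U$ gives
$$F(n,d)\le F(n-1,d)+(n-1)F(n-1,d-1).$$
Let $J$ be a sum of independent Bernoulli$(1/i)$ variables, $i=1,\dots,n$. Induction on $n$ yields $F(n,d)/n!\le\mathbf P(J\ge n-d)$.

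**From shattering to an intersection.** Assume $j\ge1$ and that some chamber realizes all $2^j$ values. In each such chamber, choose one witness per value. Take $s_0>0$ smaller than every positive value of any $f_t$ at any witness. No $f_t-s_0$ vanishes at a witness, so we can move the witnesses into the chamber interiors without changing these signs.

The image of each such interior under $f-s_0\mathbf 1$ is convex and meets every open orthant of $\mathbf R^j$. By separation, it contains $0$ as an interior point. Hence $f$ is onto, and the affine space $\{f=s_0\mathbf 1\}$ has dimension $n+1-j$ and meets the interior of every shattering chamber.

The fraction of these chambers is therefore at most $\mathbf P(J+1\ge j)$. The variable $J+1$ is a sum of independent Bernoulli variables with total mean at most $H$. A union bound over sets of $j$ of them gives $H^j/j!$. $\square$

For a class $\mathcal H$ of $\{0,1\}$-valued functions, let $\alpha_j$ be the probability that it shatters $j$ independent draws from $D$, with $\alpha_0=1$. Define
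$$\Gamma(M)=\sum_{j\ge0}\alpha_jM^j/j!.$$
Pajor's lemma states that the number of patterns on a finite sample is at most the number of its shattered subsets. Consequently, the expected number of patterns on $M$ independent draws, together with a Poisson$(M')$ number of further draws, is at most $\Gamma(M+M')$.

Let $\Gamma_\theta$ correspond to the losses of sorted heads, $a_1\le\dots\le a_n$, at the body $\theta$. By symmetry, we may replace $\theta\sim\pi$ by $g_\sigma\theta$ for a uniform $\sigma$. Lemma A.1 then gives $\pi[\alpha_j]\le H^j/j!$, so
$$\pi[\Gamma_\theta(M)]\le\sum_j\frac{(MH)^j}{j!^2}\le e^{2\sqrt{MH}}.\tag{3}$$

We also need the following inequality, for $M\ge1$ and $0\le\eta\le1$ with $\eta\log(2M)\le1$:
$$\Gamma(M)^{1+\eta}\le2\,\Gamma(eM).\tag{4}$$
To prove it, put $x_j=\alpha_jM^j/j!\le M^j$. Jensen's inequality with weights $2^{-j-1}$ bounds the left side by $\sum_j2^{(j+1)\eta}x_j^{1+\eta}\le2\sum_je^jx_j$.

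## A.2 A Uniform Exponential Moment

Assume $\sqrt N\le\lambda\le2N$. Put $A=A_0\log N$ and $\eta=810/A$, where the absolute constant $A_0$ is large enough that $\eta\log(32AN)\le1$. Let $K\ge0$ be the least integer with $2^Kl\ge1$, so that $2^Kl\le2$. Define
$$M_k=4^{\min(k,K)}\lceil Al^2N\rceil,\qquad\omega_k=2^{-\min(k,K)}.$$
Then $\sum_{k=1}^{K+1}\omega_k=1$ and $AN\le M_K\le8AN$.

For $h\in\mathcal H$, let $p_h=e^{-lh}/D[e^{-lh}]$, which is a probability density with respect to $D$. Write
$$P_h=\prod_{i=1}^Np_h(z_i)=\exp\Big(\lambda\Phi_l(D[h])-l\sum_{i=1}^Nh(z_i)\Big).$$

**Lemma A.2.** *For a class of finite VC dimension,*
$$\mathbf E\sup_{h\in\mathcal H}P_h\le2^{14}\prod_{k=1}^{K+1}\Gamma(2eM_k)^{\omega_k}.$$

*Proof.* **Choosing nested partitions.** Put
$$G_k=2^{\min(k,K)+4}\,\Gamma(2M_k),\qquad\delta_k=\frac{4\log_2G_k}{M_k}\le\frac{6\log G_k}{M_k}.$$
Draw an auxiliary i.i.d. sequence from $D$. For $0\le k\le K$, let $\mathcal A_k$ partition $\mathcal H$ by the pattern on its first $M_k$ points. We claim that the following hold together with positive probability.

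(a) Each $\mathcal A_k$ has at most $G_k$ cells.

(b) Functions in the same cell of $\mathcal A_k$ differ on a set of $D$-mass at most $\delta_k$.

(c) Given the auxiliary sequence, the expected number of patterns on its first $M_K$ points together with an independent Poisson process of intensity $128N\cdot D$ is at most $G_K$.

By Markov's inequality, (a) fails with probability at most $1/8$. Since $128N\le M_K$, (c) fails with probability at most $1/16$.

Suppose a pair violates (b) at level $k$. Since $\delta_kM_k\ge16$, Chebyshev's inequality shows that the pair differs on at least $\delta_kM_k/2$ of $M_k$ fresh points with probability at least $1/2$. Let $X$ count the patterns on all $2M_k$ points. Randomly swapping corresponding old and fresh points bounds the failure probability at level $k$ by
$$2\,\mathbf E\min\{1,X^22^{-\delta_kM_k/2}\}\le2\cdot2^{-\delta_kM_k/4}\,\mathbf EX\le2^{-k-3}.$$
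These probabilities sum to at most $1/4$, which proves the claim. Fix a sequence satisfying (a)–(c).

**Changing measure within a cell.** Choose a representative in every cell. For $k\le K$, let $h^k$ represent the cell of $\mathcal A_k$ containing $h$. Put $h^{K+1}=h$ and $f_k=h^{k-1}-h^k$. By (b), $D[|f_k|]\le\delta_{k-1}$.

Fix $B\in\mathcal A_0$ with representative $h^0$, and let $D_B=p_{h^0}D\le e^2D$. Write $\mathbf E_B$ for expectation under $D_B^N$, and set $U(f)=\sum_i(f(z_i)-D_B[f])$. The variable $\log(P_h/P_{h^0})$ has nonpositive $\mathbf E_B$-mean, so it is at most its centered version $l\,U(h^0-h)$. Hölder's inequality gives
$$\mathbf E\sup_{h\in B}P_h=\mathbf E_B\sup_{h\in B}\frac{P_h}{P_{h^0}}\le\prod_{k=1}^{K+1}I_{B,k}^{\omega_k},\qquad I_{B,k}=\mathbf E_B\sup_{h\in B}e^{t_kU(f_k)},$$
where $t_k=l/\omega_k\le2$.

**Bounding the intermediate links.** For $k\le K$, let $n_{B,k}$ count the cells of $\mathcal A_k$ inside $B$. There are at most $n_{B,k}$ choices of $f_k$. Since $e^t-1-t\le1.1t^2$ for $0\le t\le2$, each satisfies
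$$\log\mathbf E_Be^{t_kU(f_k)}\le N(e^{t_k}-1-t_k)D_B[f_k^2]\le9Nt_k^2\delta_{k-1}.$$
Also $Nt_k^2\le4M_{k-1}/A$, so the last expression is at most $216A^{-1}\log G_{k-1}$. Therefore $I_{B,k}\le n_{B,k}G_k^\eta$. By (a), $\sum_Bn_{B,k}\le G_k$.

**Bounding the last link.** Write $f=|f_{K+1}|$. Then
$$t_{K+1}U(f_{K+1})\le2\sum_if(z_i)+15N\delta_K.$$
The supremum of $\sum_if(z_i)$ does not decrease when points are added. A Poisson$(N)$ variable is at least $N$ with probability at least $1/2$, and $D_B\le8D$. Hence
$$I_{B,K+1}\le2e^{15N\delta_K}\,\mathbf E\sup_{h\in B}e^{2\Pi(f)},$$
where $\Pi$ is a Poisson process of intensity $8N\cdot D$ and $\Pi(f)$ sums $f$ over its points.

Let $\Pi'$ be an independent Poisson process of intensity $120N\cdot D$. By Jensen's inequality,
$$\mathbf E\sup_{h\in B}e^{2\Pi(f)}\le e^{120N\delta_K}\,\mathbf E\sup_{h\in B}e^{2\Pi(f)-\Pi'(f)}.$$
Given the union of the two processes, each point belongs to $\Pi$ independently with probability $1/16$. Since $(e^2+15/e)/16<1$, each pattern of $f$ on the union contributes at most $1$ to the last expectation.

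Let $n_{B,K+1}$ be the expected number of these patterns. Because $135N\delta_K\le\eta\log G_K$, we obtain $I_{B,K+1}\le2n_{B,K+1}G_K^\eta$. The pattern of $h$ on the auxiliary points determines $B$ and $h^K$, so (c) gives $\sum_Bn_{B,K+1}\le G_K=G_{K+1}$.

**Summing over cells.** Hölder's inequality for the sum over $B$ yields
$$\mathbf E\sup_hP_h\le2\sum_B\prod_k(n_{B,k}G_k^\eta)^{\omega_k}\le2\prod_kG_k^{(1+\eta)\omega_k}.$$
Since $\sum_k\omega_k\min(k,K)\le2$ and $\eta\le1$, the powers of two inside the $G_k$ contribute at most $2^{12}$. Applying (4) with $M=2M_k$ completes the proof. $\square$

## A.3 Proofs of Theorem 3.1 and Corollary 3.2

**Sorting the head.** Given $(\rho,w)$, sort the weights and push $\rho$ forward by the corresponding $g_\sigma$. Both risks are unchanged, and the KL term does not increase. It therefore suffices to treat sorted heads.

For a function $Y_w(\theta)$ that also depends on $S$, the Donsker–Varadhan formula gives $\rho[Y_w]\le\mathrm{KL}(\rho\|\pi)+\log\pi[\sup_we^{Y_w}]$. By Markov's inequality, with probability at least $1-\epsilon$, all $\rho$ and all sorted $w$ satisfy
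$$\rho[Y_w]\le\mathrm{KL}(\rho\|\pi)+\log\pi\Big[\mathbf E\sup_{w\text{ sorted}}e^{Y_w}\Big]+\log(1/\epsilon).\tag{5}$$

**Part (i).** First let $\lambda\ge\sqrt N$, and take $Y_w=\lambda(\Phi_l(R_w)-r_w)$. Apply Lemma A.2, Hölder's inequality under $\pi$, and (3). Since $\omega_k\sqrt{M_k}=\sqrt{M_0}$, the middle term of (5) is at most
$$14\log2+2(K+1)\sqrt{2eM_0H}.$$
Here $M_0\le2A\lambda^2/N$ and $K\le1+\frac12\log_2N$. The term is thus $O\big(\lambda(\log N)^{3/2}\sqrt{H/N}\big)$, and convexity of $\Phi_l$ gives (1).

For $\lambda<\sqrt N$, use the result at $\lambda=\sqrt N$ together with $\Phi_l(p)\le p\le\Phi_{1/\sqrt N}(p)+1/(8\sqrt N)$.

**Part (ii).** Fix $\theta$, and extend $S$ to an $N\times k$ array of independent examples whose first column is $S$. For a loss pattern on the array, let $m_i$ be its row means and $\bar m$ their average. Permute each row uniformly at random. By the AM–GM inequality, the conditional expectation of $e^{-\lambda r_w}$ is
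$$\prod_i\big(1-m_i(1-e^{-l})\big)\le e^{-\lambda\Phi_l(\bar m)}.$$
Summing over patterns gives $\mathbf E\sup_we^{\lambda(\Phi_l(\bar m)-r_w)}\le\Gamma_\theta(kN)$. By Jensen's inequality we may replace $\bar m$ with $\mathbf E[\bar m\mid S]=\frac{k-1}kR_w+\frac1kr_w$. Now apply (3), (5) and convexity. $\square$

**Corollary 3.2.** Put $R_*=\inf_wR_w$ and $\lambda'=N(e^l-1)=\lambda+\kappa\lambda^2/N$. Every $g_\sigma$ preserves $R_*$, so the sample-independent prior $\pi'\propto\pi e^{-\xi\lambda'R_*}$ is symmetric.

Apply Theorem 3.1(i) to $\pi'$ with failure probability $\epsilon/2$, and expand $\mathrm{KL}(\rho\|\pi')$. Using $R_*\le R_w$ and $\Phi_l(p)\ge(1-\kappa l)p$, we get
$$\Big(\lambda-\frac{\kappa\lambda^2}N-\xi\lambda'\Big)\rho[R_w]\le\lambda\rho[r_w]+\mathrm{KL}(\rho\|\pi)+\log\pi[e^{-\xi\lambda'R_*}]+\log\frac2\epsilon+\lambda\Delta_{N,n}.$$
The coefficient on the left is the denominator of (2).

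For each $\theta$, we have $\mathbf Ee^{\lambda r_*}\le\inf_w\mathbf Ee^{\lambda r_w}\le e^{\lambda'R_*}$. By the inequalities of Jensen and Markov, $\lambda\pi'[r_*]\le\lambda'\pi'[R_*]+\log(2/\epsilon)$ with probability at least $1-\epsilon/2$. On this event, the Donsker–Varadhan formula gives
$$\log\pi[e^{-\xi\lambda'R_*}]=-\xi\lambda'\pi'[R_*]-\mathrm{KL}(\pi'\|\pi)\le\log\pi[e^{-\xi\lambda r_*}]+\xi\log\frac2\epsilon.$$
A union bound finishes the proof. $\square$

## A.4 Proof of Theorem 4.1

Let $x$ be uniform on $\{1,\dots,L\}$, and let $y$ be an independent fair sign. Take $\theta_1,\dots,\theta_n$ independent and uniform on $[0,1]$, with features $\varphi_i=\mathbf 1[\theta_i\le2\cdot16^{-x}]$.

Let $Y_x$ be the sum of the training labels at input $x$, and let $s_x\in\{\pm1\}$ be its sign, with ties broken arbitrarily. Set $a_i=s_x2^{-i}$ for $16^{x-1}<i\le16^x$. Set $a_i=2^{-i}$ for the remaining indices, and $b=2^{-n-1}$.

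The score is never zero, so $\pi[R_w]=1/2$. If some unit is active, the first active unit determines the sign. At input $x$, that unit lies in $(16^{x-1},16^x]$ with probability at least $1-1/8-e^{-2}>0.7$. Hence, with $V=\sum_x|Y_x|$,
$$\pi[r_w]\le\tfrac12-\frac{V}{5N}.$$

We have $\mathbf EY_x^2=N/L$ and, since $L\le N$, $\mathbf EY_x^4\le4(N/L)^2$. Hölder's inequality gives $\mathbf E|Y_x|\ge\frac12\sqrt{N/L}$, so $\mathbf EV\ge\frac12\sqrt{NL}$. Changing one example changes $V$ by at most $2$. McDiarmid's inequality therefore gives $V\ge\frac14\sqrt{NL}$ with probability at least $1-e^{-L/32}$. $\square$

## A.5 Proof of Theorem 4.2

**Constructing the problem.** Put $m=C-1$ and
$$d=\Big\lfloor\Big(\frac N{362m}\Big)^{m/C}\Big\rfloor,\qquad n=d+m,\qquad Q=\Big\lfloor\frac N{18dm}\Big\rfloor,\qquad T=\lceil e^N\rceil.$$
For large $N$, these satisfy
$$n\le N^{1-1/C},\qquad dm\ge N^{1-1/C}/724,\qquad Q+1\ge e^3d^{1/m}.\tag{6}$$

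The label $y$ is uniform on $\{1,\dots,m\}$. The input contains $y$ and, for each $\tau\le T$, an independent uniform triple $(\iota_\tau,u_\tau,s_\tau)\in\{1,\dots,d\}\times[0,1]\times\{\pm1\}$.

The body consists of a seed $\tau\le T$, with prior probability proportional to $1/\tau$, and independent unit types $t_1,\dots,t_n$, uniform on $\{1,\dots,n\}$. A unit of type $t\le d$ outputs $s_\tau\mathbf 1[t=\iota_\tau]$. A unit of type $d+c$ outputs $-s_\tau u_\tau$ if $c=y$, and $-2$ otherwise. This prior is symmetric.

For $g\in\{0,1/Q,\dots,1\}^{d\times m}$, consider the following head with zero bias. Row $i\le d$ is $(g_{i1},\dots,g_{im},0)$, and row $d+c$ is the $c$-th basis vector. When $t_i=i$ for all $i$, logit $y$ equals $s_\tau(g_{\iota_\tau y}-u_\tau)$, logit $C$ is zero, and all other logits are negative. The error probability is therefore $1/2$, even conditionally on $y$.

**Analyzing one seed.** With probability at least $1-me^{-N/(8m)}$, each of the $m$ labels occurs at least $N/(2m)$ times. Condition on such a label sequence, and fix a seed. Put $P_g=\exp(N(\Phi_1(1/2)-r_g))$, so that $\mathbf EP_g=1$.

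The losses of $g$ and $g'$ differ when $u_\tau$ lies between their thresholds. Such an example contributes a factor $1/\cosh(1/2)<8/9$ to $\sqrt{P_gP_{g'}}$. Any other example contributes a factor whose mean over $s_\tau$ is $1$. Thus
$$\mathbf E\sqrt{P_gP_{g'}}\le\exp\Big(-\frac N{18dm}\|g-g'\|_1\Big)\le e^{-Q\|g-g'\|_1}.$$

Let $X_g=\sum_{g'}\sqrt{P_{g'}/P_g}$. Since $\sum_{j\in\mathbf Z}e^{-|j|}<e$, we have $\mathbf E[P_gX_g]\le e^{dm}$. The weights $1/X_g$ sum to one. Jensen's inequality under the density $P_g$ therefore gives
$$\mathbf E\max_gP_g\ge\sum_g\mathbf E[P_g/X_g]\ge\sum_g\frac1{\mathbf E[P_gX_g]}\ge\Big(\frac{Q+1}e\Big)^{dm}=:W.$$

The maximum takes at most $N+1$ values, each at most $e^{N/2}$. Hence some value $v$ is attained with a probability $q$ satisfying $vq\ge W/(N+1)$. In particular, $\lceil3/q\rceil\le T$ for large $N$.

**Selecting a seed.** Given the labels, the variables $\max_gP_g$ for different seeds are i.i.d. With probability at least $1-e^{-3}$, some seed $\hat\tau\le\lceil3/q\rceil\le4/q$ has $\max_gP_g=v$. Choose a maximizing head, and let $\rho$ be the point mass at $\hat\tau$ and $t_i=i$. Then
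$$\mathrm{KL}(\rho\|\pi)\le n\log n+\log(4/q)+\log(N+2).$$

By (6), $\log W\ge2dm+d\log d$. Also $n\log n\le d\log d+O(\log^2N)$. Consequently
$$N\big(\Phi_1(\rho[R_w])-\rho[r_w]\big)-\mathrm{KL}(\rho\|\pi)=\log v-\mathrm{KL}(\rho\|\pi)\ge2dm-O(\log^2N).$$
For large $N$ this is at least $dm\ge N^{1-1/C}/724$, and the total failure probability is below $0.1$. $\square$

## A.6 Proof of Theorem 4.3

Put $\beta=0.45\,\xi\lambda$, $p=1-e^{-\beta/N}$ and $T=\lceil3e^\beta\rceil$. Let $y$ be a fair sign. Let each coordinate of $x\in\{\pm1\}^T$ differ from $y$ independently with probability $p$. The prior is uniform on $\tau\in\{1,\dots,T\}$, and the single feature is $\varphi(\tau,x)=\tau+x_\tau/2$.

Each coordinate agrees with all $N$ training labels with probability $e^{-\beta}$, independently of the others. Some coordinate $\hat\tau$ therefore does so, except with probability at most $e^{-3}$. By Hoeffding's inequality, both labels have empirical frequency at least $0.45$, except with probability at most $2e^{-N/200}$. For $N\ge1000$, these failure probabilities sum to less than $0.1$.

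Let $\rho$ be the point mass at $\hat\tau$, and set $b=-\hat\tau$. The body $\hat\tau$ predicts $x_{\hat\tau}$, so
$$\rho[r_w]=0,\qquad\rho[R_w]=p,\qquad\mathrm{KL}(\rho\|\pi)=\log T.$$
Every other body predicts a constant and has empirical risk at least $0.45$. Hence
$$\pi[e^{-\xi\lambda r_w}]\le1/T+e^{-\beta}\le5/T.$$
The first three terms in the numerator of (2) thus sum to at most $\log5$. $\square$
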